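\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\X}{\mathfrak X}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\runin}[1]{\medskip\noindent\textit{#1}\;}

\title{A Least Squares Proof of the Regret Bound\\ for Pre-trained Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization needs a prior, and HyperBO (Wang et al., 2024) obtains one by fitting a Gaussian process to $N$ related functions. Its main guarantee bounds the simple regret after $T$ rounds of GP-UCB or probability of improvement on a domain of $M$ inputs. We give a short proof of this guarantee. The pre-trained posterior is a least squares prediction, so its error has an explicit law. A union bound and one deterministic argument then cover both acquisition functions. Unlike the earlier proofs, ours accounts for the dependence of the queries on the data. Doing so forces one correction: the constant in the published bound must depend on $M$. We prove the published bound on every finite domain, with the explicit factor $\sqrt{\log(12M/\delta)}+\min\{M,T\log M\}/\sqrt N$ at confidence $1-\delta$, and we show by examples why both terms appear.
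\end{abstract}

\section{Introduction}

Regret bounds for Bayesian optimization (BO) with a Gaussian process (GP) usually take the prior as known. HyperBO \citep{wang24} estimates it from $N$ training functions and then keeps it fixed. On a finite domain, Theorem~6 of that paper states the following for special cases of GP-UCB and probability of improvement (PI). If $N>T+4\log\frac{12}{\delta}$, then with probability at least $1-\delta$ the simple regret obeys
\begin{equation}\label{eq:published}
R_T< O\Bigl(\sqrt{\tfrac{T}{N-T-1}}+\sqrt{\log\tfrac1\delta}\Bigr)\,O\bigl(\sqrt{\rho_T/T}+\sigma\bigr).
\end{equation}
Here $\rho_T$ is the maximum information gain and $\sigma^2$ is the noise variance.

The published proof passes through eight auxiliary results. It controls the estimated posterior with partitioned Wishart matrices, a chain of conditional distributions, inverse Wishart moments and the law of total variance. It then treats the two acquisition functions separately.

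That proof also applies estimates for fixed inputs to three random objects: the queries, the maximizer and the recommended input. As a result, its explicit bounds do not involve the domain size $M$. \emph{With constants independent of $M$, Eq.~\ref{eq:published} is false} (\S\ref{sec:examples}). We therefore prove it with the domain held fixed, and we make the dependence on $M$ explicit. Our contributions are as follows.
\begin{enumerate}
\item A direct derivation of the exact law of the posterior error, by writing the prediction as a single inner product.
\item A proof of Eq.~\ref{eq:published} over the whole stated range of $N$ and $T$. It has one intermediate lemma, treats GP-UCB and PI together, and quotes only scalar tail bounds.
\item Examples showing that the domain size, the adaptive choice of queries and the fitted noise variance all affect the regret.
\end{enumerate}

We review earlier work in \S\ref{sec:related}, fix the setting in \S\ref{sec:pf}, state the results in \S\ref{sec:results} and discuss their limits in \S\ref{sec:discuss}. The proof is in Appendix~\ref{app:main}. It does not rely on Appendices~\ref{app:ext} and~\ref{app:examples}, which contain extensions and the examples.

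\section{Literature Review}\label{sec:related}

\citet{kim17} ran BO with a mean and covariance estimated from earlier tasks. \citet{wang18} analyzed the regret of this approach, and \citet{wang24} shortened and revised that analysis. These two papers are the closest to ours, and we know of no other proof of the bound. Learned Gaussian priors have also been studied for posterior sampling algorithms \citep{simchowitz21,peleg21}, with guarantees on expected cumulative reward.

For a known prior, confidence intervals that hold over the whole domain, and the bound on variances by information gain, are due to \citet{srinivas10}. Reading the simple regret off one round of small variance is the method of \citet{wang17} and \citet{wang18}. We keep both ideas. \citet{takeno24} analyze PI with a known prior and a target sampled from the posterior.

Our other tools come from regression. The law in Theorem~\ref{thm:post}(i) is classical least squares theory together with the $T^2$ distribution of \citet{hotelling31}; see \citet{anderson58}. We rederive it in full. Guarding against a data-driven choice of regressors by a bound over all subsets is the approach of post-selection inference \citep{berk13,kuchibhotla18}. The exponential moment bound in Appendix~\ref{app:ext} is a Gaussian counterpart of a bound for dyadic martingales by \citet[Theorem~4]{chen26}.

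\section{Problem Formulation}\label{sec:pf}

We use the finite-domain setting of \citet{wang24}.

\begin{assumption}\label{asp:model}
The domain $\X$ has $M$ elements. The training functions $f_1,\dots,f_N$ and the test function $f$ are independent draws from an unknown non-degenerate $\mathcal{GP}(\mu^*,k^*)$. Every observation carries independent $\N(0,\sigma^2)$ noise, with $\sigma>0$ unknown. Each training function is observed once at each input. Finally, $\delta\in(0,1)$ and $N>\max\{M,\;T+4\log\frac{12}\delta\}$.
\end{assumption}

The training data are thus $N$ independent draws from $\N(\mu^*,\Sigma)$, where $\Sigma=k^*(\X)+\sigma^2I$. Pre-training returns their sample mean $\hat\mu$ and their sample covariance $\hat\Sigma$, normalized by $1/N$. The pre-trained model has mean $\hat\mu$, a positive definite kernel $\hat k$ and a noise variance $\hat\sigma^2>0$, with $\hat k(\X)+\hat\sigma^2I=\hat\Sigma$. \citet{wang24} leave this split of $\hat\Sigma$ to the learner, and we choose it as follows.

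\begin{assumption}\label{asp:split}
$\hat\sigma^2\le\lambda_{\min}(\hat\Sigma)/(N+1)$; equivalently, $\hat k(\X)\succeq N\hat\sigma^2I$.
\end{assumption}

This choice is always available. It can be dropped when $T\le M$ (Proposition~\ref{prop:ext}), but not in general (Proposition~\ref{prop:examples}).

\runin{Acquisition functions.}
Let $\hat m_t(x)$ and $\hat s_t^2(x)$ be the mean and variance of a new noisy observation at $x$ under the pre-trained model, given the first $t-1$ observations of $f$. Let $s_t^2(x)$ be the same variance formula evaluated with $k^*$ and $\sigma^2$. The query $x_t$ maximizes over $\X$, with a fixed rule for ties, one of
\[
\alpha^{\rm UCB}_t(x)=\hat m_t(x)+\beta\hat s_t(x),\qquad
\alpha^{\rm PI}_t(x)=\frac{\hat m_t(x)-F}{\hat s_t(x)}.
\]
The split, the parameter $\beta$ and the target $F$ may depend on the training data.

\runin{Metrics.}
Let $x^*$ maximize $f$, and let $\hat x$ be the query with the largest observed value. The simple regret is $R_T=f(x^*)-f(\hat x)$. Put $c=\max_xk^*(x,x)$ and
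\begin{gather*}
\rho_T=\max_{|A|=T}\tfrac12\log\det\bigl(I+\sigma^{-2}k^*(A)\bigr),\qquad
\nu^2=\frac{2c\rho_T}{T\log(1+c/\sigma^2)}+\sigma^2,\\
\zeta=\sqrt{\log(12M/\delta)},\qquad H=\min\{M,\,T\log M\},\qquad \gamma=\zeta+H/\sqrt N.
\end{gather*}
The quantity $\nu$ is the one in the explicit bounds of \citet[Theorems~16 and~17]{wang24}. We let $A$ contain repeated inputs, so that $\rho_T$ is defined for $T>M$. Our upper bounds use only sets of distinct inputs and hold under either convention.

\runin{Notations.}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We draw the noise in advance: the $j$-th query of $x$ returns $f(x)+\varepsilon_j(x)$. Let $y=f+\varepsilon_1\sim\N(\mu^*,\Sigma)$. For $S\subset\X$ and $x\notin S$, the conditional mean and variance of $y(x)$ given $y_S$ are
\[
m_S(x)=\mu^*(x)+\Sigma_{xS}\Sigma_{SS}^{-1}(y_S-\mu^*_S),\qquad
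s_S^2(x)=\Sigma_{xx}-\Sigma_{xS}\Sigma_{SS}^{-1}\Sigma_{Sx}.
\]
Replacing $(\mu^*,\Sigma)$ by $(\hat\mu,\hat\Sigma)$ defines $\hat m_S(x)$ and $\hat s_S(x)$. Let $S_t=\{x_1,\dots,x_{t-1}\}$, and call round $t$ \emph{fresh} if $|S_t|=t-1$. In a fresh round and at $x\notin S_t$, the subscripts $t$ and $S_t$ give the same quantities.

\section{Guarantees for Pre-trained Priors on Finite Domains}\label{sec:results}

\subsection{Posterior Predictions as Least Squares Predictions}

The number $\hat m_S(x)$ is the prediction obtained by regressing coordinate $x$ of the training data on the coordinates in $S$. This observation gives the law of its error.

\begin{thm}\label{thm:post}
Let Assumption~\ref{asp:model} hold.
\begin{enumerate}
\item[(i)] Fix $S\subset\X$ and $x\notin S$, and put $t=|S|+1$. Then
\[
\frac{\hat s_S^2(x)}{s_S^2(x)}\sim\frac{\chi^2_{N-t}}N,\qquad
\frac{\hat m_S(x)-m_S(x)}{s_S(x)}=Z\sqrt{h_S},\qquad
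h_S\sim\frac1N+\Bigl(1+\frac1N\Bigr)\frac{\chi^2_{t-1}}{\chi^2_{N-t+1}},
\]
where $Z\sim\N(0,1)$ and the two chi-squared variables in $h_S$ are mutually independent.
\item[(ii)] With probability at least $1-5\delta/12$, all $S$ with $|S|<\lceil T/2\rceil$ and all $x\notin S$ satisfy
\[
\hat s_S(x)\asymp s_S(x)\qquad\text{and}\qquad|\hat m_S(x)-m_S(x)|\lesssim\gamma\,s_S(x).
\]
\end{enumerate}
\end{thm}

The proof is in \S\ref{app:post}. Part (i) contains the posterior bound of \citet[Theorem~5]{wang24} for distinct inputs fixed in advance, which is the case their proof treats. Indeed, for $N>t+1$ the standardized error is centered and has variance
\begin{equation}\label{eq:Eh}
\E h_S=\frac{t-2/N}{N-t-1}.
\end{equation}
Chebyshev's inequality then gives their bound on the mean with a smaller constant, and Eq.~\ref{eq:lm} below gives their bound on the variance. Part (ii) is the form needed for queries that depend on the data.

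\subsection{Regret Bounds}

\begin{thm}\label{thm:regret}
There is an absolute constant $C$ such that, under Assumptions~\ref{asp:model} and~\ref{asp:split}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] GP-UCB with a parameter $\beta\ge C\gamma$ has $R_T\lesssim\beta\nu$.
\item[(ii)] If $F\ge f(x^*)$, then PI has
\[
R_T\lesssim\Bigl(\gamma+\frac{F-f(x^*)}{s_{\tau^*}(x^*)}\Bigr)\nu,
\]
where $\tau^*$ minimizes $s_t(x_t)$ over $t\le T$.
\end{enumerate}
\end{thm}

The proof is in \S\ref{app:regret}. To recover Eq.~\ref{eq:published}, take $\beta=C\gamma$. Since $H\le\sqrt{MT\log M}$,
\[
\gamma\le\sqrt{M\log M}\,\sqrt{\frac T{N-T-1}}+\sqrt{\log\frac1\delta}+\sqrt{\log(12M)}.
\]
On a fixed domain, with $\delta$ bounded away from $1$, this is the first factor of Eq.~\ref{eq:published}. The second factor is $\nu$. The explicit PI bound of \citet{wang24} has the same extra term for the overshoot of the target, with the posterior mean at $x^*$ in place of $f(x^*)$. When $N\ge H^2$ we have $\gamma\le\zeta+1$, so the domain size enters only through $\sqrt{\log M}$.

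The theorem also holds under the other ways of specifying the split and the target.

\begin{prop}\label{prop:ext}
Theorem~\ref{thm:regret} remains true
\begin{enumerate}
\item[(i)] without Assumption~\ref{asp:split}, if $T\le M$;
\item[(ii)] if $F$ is a function of the training data and $\max f$, so that $F=\max f$ gives $R_T\lesssim\gamma\nu$;
\item[(iii)] if $F$ depends on $f$ arbitrarily, with $\gamma+\sqrt H$ in place of $\gamma$.
\end{enumerate}
\end{prop}

\subsection{Understanding the Bound with Examples}\label{sec:examples}

\begin{prop}\label{prop:examples}
For GP-UCB under Assumption~\ref{asp:model}, the following hold.
\begin{enumerate}
\item[(i)] Let $T=1$ and $N=M+1\to\infty$. There are instances with $c=\sigma=1$ on which, for any choice of $\beta$, $\Pr[R_1\ge\sqrt{\log M}]\to1$.
\item[(ii)] Let $N\to\infty$, $T=\lfloor N/2\rfloor$, $\beta/\sqrt{\log N}\to\infty$ and $\beta\le N^{1/10}$. There are instances with $c\le5$ and $\sqrt{\rho_T/T}+\sigma=O(N^{-1/20}\sqrt{\log N})$ on which, under Assumption~\ref{asp:split}, $\Pr[R_T\ge\beta/20]\to1$.
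\item[(iii)] Fix $T$ and $\beta$. There are an instance with $M=2$, $c=1$, $\sigma^2=1/T$ and $\rho_T\le\log(1+T^2)$, and a split of $\hat\Sigma$, such that $\Pr[R_T\ge1]>1/20$ for all large $N$.
\end{enumerate}
\end{prop}

Part (i) refutes Eq.~\ref{eq:published} with constants independent of $M$, and it shows that the $\sqrt{\log M}$ in $\gamma$ is needed. Part (ii) shows that inserting logarithms in $\beta$ and in the bound is not enough: the term $H/\sqrt N$ cannot be replaced by $\sqrt{T/(N-T-1)}$ times any power of $\log M$. Part (iii) shows that the split needs some restriction.

\section{Discussion}\label{sec:discuss}

\runin{Two sources of error.}
The estimation error $\hat m_S-m_S$ is bounded over all query sets, which is affordable because it carries a factor $N^{-1/2}$. The Bayesian error $f-m_S$ has no such factor. It does, however, remain Gaussian under adaptive queries, so it needs a union bound only over rounds and inputs. These two errors account for the two terms of $\gamma$.

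\runin{Limitations and open problems.}
We have not optimized the absolute constants, so $C\gamma$ is not a practical choice of $\beta$. Proposition~\ref{prop:examples}(ii) shows that the threshold for $\beta$ must be polynomially large in some regimes, but it does not show that $H/\sqrt N$ is the exact order. Like the original theorem, ours concerns finite domains only.

\section{Conclusion}

On a finite domain, inference with a pre-trained GP is linear regression across the training functions. From this viewpoint the HyperBO regret bound follows from scalar tail bounds and a comparison at the first round of small variance. The same argument shows where the size of the domain enters.

\appendix

\section{Proofs for Theorem~\ref{thm:post} and Theorem~\ref{thm:regret}}\label{app:main}

For $D>0$ and $k\ge1$, each of the following four events has probability at most $e^{-D}$:
\begin{gather}
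\chi^2_k>k+2\sqrt{kD}+2D,\qquad \chi^2_k<k-2\sqrt{kD},\label{eq:lm}\\
|\N(0,1)|>\sqrt{2D},\qquad \chi^2_k<k\,e^{-1-2D/k}.\label{eq:tails}
\end{gather}
The first line is Lemma~1 of \citet{laurent00}. The second is the Gaussian tail bound and the Chernoff bound $\Pr[\chi^2_k\le uk]\le(eu)^{k/2}$.

\subsection{Theorem~\ref{thm:post}: The Law of the Posterior Error}\label{app:post}

\begin{proof}[Proof of (i)]
For $a\in\X$, let $Y_a\in\mathbb R^N$ list the training observations at $a$. Let $V_S$ be the span of the all-ones vector $\one$ and the $Y_a$ with $a\in S$. It has dimension $t$ almost surely. Let $G$ have the centered columns $Y_a-\hat\mu(a)\one$, $a\in S$, and put
\[
d=y_S-\hat\mu_S,\qquad w_S=\one/N+G(G^\top G)^{-1}d\in V_S,\qquad h_S=\|w_S\|^2=1/N+d^\top(G^\top G)^{-1}d.
\]
Then $\langle w_S,\one\rangle=1$ and $\langle w_S,Y_a\rangle=y(a)$ for $a\in S$. The definitions of $\hat m_S$ and $\hat s_S$ read
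\[
\hat m_S(x)=\langle w_S,Y_x\rangle,\qquad N\hat s_S^2(x)=\operatorname{dist}(Y_x,V_S)^2.
\]
Write $m_S(x)=\theta_0+\sum_{a\in S}\theta_ay(a)$. Each training sample has the law of $y$, so
\[
Y_x=\theta_0\one+\sum_{a\in S}\theta_aY_a+\xi_{S,x},\qquad \xi_{S,x}\sim\N\bigl(0,s_S^2(x)I_N\bigr),
\]
with $\xi_{S,x}$ independent of $(Y_a)_{a\in S}$ and $y$. Substituting,
\begin{equation}\label{eq:inner}
\hat m_S(x)-m_S(x)=\langle w_S,\xi_{S,x}\rangle,\qquad N\hat s_S^2(x)=\operatorname{dist}(\xi_{S,x},V_S)^2.
\end{equation}
Conditioning on $w_S$ and $V_S$ gives the first two formulas, with $Z$ independent of $h_S$.

It remains to find the law of $h_S$ when $t\ge2$. An invertible affine change of the coordinates in $S$ leaves $h_S$ unchanged, so we may assume $y_S\sim\N(0,I)$. Then $d\sim\N(0,(1+1/N)I)$ is independent of $G$, whose columns are independent standard Gaussian vectors in $\one^\perp$. By rotation invariance, the law of $d^\top(G^\top G)^{-1}d/\|d\|^2$ given $d$ is that of $[(G^\top G)^{-1}]_{11}$. The reciprocal of this entry is the squared distance from the first column of $G$ to the span of the other $t-2$ columns, which is $\chi^2_{N-t+1}$.
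\end{proof}

\begin{proof}[Proof of (ii)]
There are at most $\min\{M^T,M2^{M-1}\}\le e^H$ pairs $(S,x)$. Put $D=H+\log\frac{12}\delta$. By Assumption~\ref{asp:model}, $D\le5N/4$ and $t\le\lceil T/2\rceil\le N/2$. Also $t\le\min\{M,T\}\lesssim D$. For each pair, Eqs.~\ref{eq:lm} and~\ref{eq:tails} give
\[
\chi^2_{N-t}\asymp N,\qquad\chi^2_{N-t+1}\gtrsim N,\qquad\chi^2_{t-1}\lesssim D,\qquad Z^2\lesssim D,
\]
except with probability $5e^{-D}$. Then $\hat s_S(x)\asymp s_S(x)$ and $|Z|\sqrt{h_S}\lesssim D/\sqrt N\le\gamma$, where the last step uses $\log\frac{12}\delta\le N$. The total failure probability is at most $5e^{H-D}=5\delta/12$.
\end{proof}

\subsection{Theorem~\ref{thm:regret}: From Confidence Intervals to Regret}\label{app:regret}

We first collect the probabilistic estimates in one lemma. The rest of the proof is deterministic.

\begin{lem}\label{lem:conf}
Under Assumptions~\ref{asp:model} and~\ref{asp:split}, the following all hold with probability at least $1-\delta/2$.
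\begin{enumerate}
\item[(a)] If $t\le\lceil T/2\rceil$ is fresh and $x\notin S_t$, then $\hat s_t(x)\asymp s_t(x)$ and $|f(x)-\hat m_t(x)|\lesssim\gamma\hat s_t(x)$.
\item[(b)] If $t\le T$ and $x\in S_t$, then $\hat\sigma\le\hat s_t(x)\le\sqrt2\hat\sigma\lesssim\nu$ and $|f(x)-\hat m_t(x)|\lesssim\zeta\nu$.
\item[(c)] $|f(x)-y(x)|\le2\zeta\sigma$ for every $x$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $S$ with $|S|=t-1$ and $x\notin S$. The event $\{S_t=S\}$ is determined by the training data and $y_S$. The residual $f(x)-m_S(x)$ is independent of both, and it is a centered Gaussian of variance at most $s_S^2(x)$. Summing over $S$, we see that for each $(t,x)$ the statement
\begin{equation}\label{eq:bayes}
|f(x)-m_{S_t}(x)|\le2\zeta s_t(x)\quad\text{if $t$ is fresh and $x\notin S_t$}
\end{equation}
fails with probability at most $q=e^{-2\zeta^2}=(\delta/12M)^2$. Only $t\le M$ matters.

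Since $2\rho_T\ge\log(1+c/\sigma^2)$, we have $c+\sigma^2\le T\nu^2$. So the inequalities
\begin{equation}\label{eq:noise}
|f(x)-\hat\mu(x)|\le2\zeta\sqrt{2T}\,\nu,\qquad\Bigl|\frac1j\sum_{i\le j}\varepsilon_i(x)\Bigr|\le2\zeta\sigma
\end{equation}
fail with probabilities at most $q$ and $q^j$. Hence Theorem~\ref{thm:post}(ii) and Eqs.~\ref{eq:bayes} and~\ref{eq:noise} hold for all $t$, $x$ and $j$, except with probability $5\delta/12+4M^2q\le\delta/2$. This gives (a) and (c).

For (b), one observation at $x$ already brings the model's variance of $f(x)$ below $\hat\sigma^2$. So $\hat\sigma^2\le\hat s_t^2(x)\le2\hat\sigma^2$. Theorem~\ref{thm:post}(ii) with $S=\emptyset$ gives $N\hat\sigma^2\le\hat\Sigma_{xx}\lesssim c+\sigma^2\le N\nu^2$.

Now let $S=S_t$. Let $\bar y$ list the average observation at each input of $S$, and let $\Lambda$ be diagonal with entries $\hat\sigma^2$ divided by the numbers of observations. On $S$, the posterior mean is
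\[
\bar y-\Lambda\bigl(\hat k(S)+\Lambda\bigr)^{-1}(\bar y-\hat\mu_S).
\]
By Assumption~\ref{asp:split} and Eq.~\ref{eq:noise}, the subtracted vector has norm at most $\|\bar y-\hat\mu_S\|/N\lesssim\zeta\nu\sqrt{MT}/N\le\zeta\nu$. Finally, $|\bar y(x)-f(x)|\le2\zeta\sigma\le2\zeta\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We work on the event of Lemma~\ref{lem:conf}. For GP-UCB, put $F=f(x^*)$ and $\eta=\beta$. For PI, put $\eta=\gamma+(F-f(x^*))/s_{\tau^*}(x^*)$. Call an input $x$ \emph{good} if $F-f(x)\lesssim\eta\nu$. It suffices to show that $\hat x$ is good.

\runin{Step 1: an early round has small variance.}
Let $\tau$ be the first round with $s_t^2(x_t)\le2\nu^2$. A repeated query has $s_t^2(x_t)\le2\sigma^2$, so the queries before $\tau$ are distinct. Suppose that no round up to $n=\lceil T/2\rceil$ qualifies. Then the numbers $v_t=s_t^2(x_t)-\sigma^2\le c$, for $t\le n$, all exceed $2(\nu^2-\sigma^2)$. A determinant is the product of its successive Schur complements, and the logarithm is concave. Therefore
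\[
2\rho_T\ge\sum_{t\le n}\log\Bigl(1+\frac{v_t}{\sigma^2}\Bigr)\ge\frac{\log(1+c/\sigma^2)}c\sum_{t\le n}v_t>2\rho_T,
\]
a contradiction. Thus $\tau\le n$ and $\tau$ is fresh. By (a) or (b), according to whether $x_\tau$ is new,
\begin{equation}\label{eq:tau}
\hat s_\tau(x_\tau)\lesssim\nu,\qquad|f(x_\tau)-\hat m_\tau(x_\tau)|\lesssim\gamma\nu.
\end{equation}
Also $\tau\le\tau^*$, so $s_\tau(x^*)\ge s_{\tau^*}(x^*)$. For both acquisition functions, then, $F-f(x^*)\le\eta\,s_\tau(x^*)$.

\runin{Step 2: a good input $x^\circ$ is queried by round $\tau$.}
If $x^*\in S_\tau$, then $s_\tau(x^*)\le\sqrt2\nu$, so $x^\circ=x^*$ is good. Otherwise (a) applies to $x^*$, and we compare $x_\tau$ with $x^*$. For $C$ large enough,
\begin{align*}
\text{GP-UCB:}&\quad F\le\alpha^{\rm UCB}_\tau(x^*)\le\hat m_\tau(x_\tau)+\eta\,\hat s_\tau(x_\tau),\\
\text{PI:}&\quad\frac{F-\hat m_\tau(x_\tau)}{\hat s_\tau(x_\tau)}\le\frac{F-\hat m_\tau(x^*)}{\hat s_\tau(x^*)}\lesssim\eta.
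\end{align*}
In both cases Eq.~\ref{eq:tau} shows that $x^\circ=x_\tau$ is good.

\runin{Step 3: the recommendation is good.}
Assume $\hat x\ne x^\circ$. If $\hat x$ is queried only once, then $y(\hat x)\ge y(x^\circ)$, and (c) gives $f(\hat x)\ge f(x^\circ)-4\zeta\sigma$.

Otherwise $\hat x$ is queried a second time in some round $t\ge\tau$. Both $\hat x$ and $x^\circ$ lie in $S_t$, and $\alpha_t(\hat x)\ge\alpha_t(x^\circ)$. By (b), this gives $\hat m_t(x^\circ)-\hat m_t(\hat x)\lesssim\eta\nu$ for GP-UCB, and $F-\hat m_t(\hat x)\le\sqrt2\,|F-\hat m_t(x^\circ)|$ for PI. Since $|f-\hat m_t|\lesssim\eta\nu$ at both inputs, $\hat x$ is good.
\end{proof}

\runin{Remarks.}
If the acquisition function is maximized over unqueried inputs only, then Assumption~\ref{asp:split}, Lemma~\ref{lem:conf}(b) and the second half of Step~3 can all be deleted.

\section{Proof for Proposition~\ref{prop:ext}}\label{app:ext}

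Each part adds less than $\delta/4$ to the failure probability of Lemma~\ref{lem:conf}.

\begin{proof}[Proof of (i)]
Only Lemma~\ref{lem:conf}(b) used Assumption~\ref{asp:split}. Since $T\le M$, we have $|\varepsilon_j(x)|\le2\zeta\sigma$ for all $x$ and $j\le T$, except with probability $M^2q$. This replaces Step~3. It remains to prove Eq.~\ref{eq:tau} when $x=x_\tau$ is a repeat.

Every $\hat s_S(x')$ is at least $\hat\sigma$. The calculation in Step~1, applied to any $n$ distinct inputs, gives a pair with $|S|<n$ and $s_S^2(x')\le2\nu^2$. So Theorem~\ref{thm:post}(ii) yields $\hat s_\tau(x)\le\sqrt2\hat\sigma\lesssim\nu$.

Now put $S=S_\tau\setminus\{x\}$ and condition on $y(x)$ last. By Theorem~\ref{thm:post}(ii),
\begin{equation}\label{eq:loo}
|y(x)-\hat m_\tau(x)|=\hat\sigma^2\,\frac{|y(x)-\hat m_S(x)|}{\hat s_S^2(x)}\lesssim\gamma\hat\sigma+\hat\sigma^2\,\frac{|y(x)-m_S(x)|}{s_S^2(x)}.
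\end{equation}
Let $L_x=[\Sigma^{-1}(y-\mu^*)]_x$. It has variance $u_x^{-2}$, where $u_x=s_{\X\setminus\{x\}}(x)$. For fixed $S$, the last fraction in Eq.~\ref{eq:loo} equals $|\E[L_x\mid y_{S\cup\{x\}}]|$. Apply the argument for Eq.~\ref{eq:bayes} to every $L_x$ in every fresh round. Rounds $1$ and $\tau$ together bound the fraction by $4\zeta/u_x$, except with probability $M^2q$.

Finally, Theorem~\ref{thm:post}(i) and Eq.~\ref{eq:lm} with $D=\zeta^2\lesssim N$ give $\hat\sigma\le\hat s_{\X\setminus\{x\}}(x)\lesssim u_x$ for all $x$, except with probability $\delta/12$. So the right side of Eq.~\ref{eq:loo} is $\lesssim\gamma\hat\sigma$. With Lemma~\ref{lem:conf}(c), this proves Eq.~\ref{eq:tau}.
\end{proof}

\begin{proof}[Proof of (ii)]
The independence of $F$ from $f$ was used only in Eq.~\ref{eq:bayes} and in its analogue for $L_x$. Fix $a\in\X$ and consider the run whose target is computed from $f(a)$ in place of $\max f$. The actual run is one of these $M$ runs.

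For fixed $S$, let $U_S$ be the residual of $f(a)$ given $y_S$, scaled to unit variance. The event $\{S_t=S,\,x_t=x'\}$, where $|S|=t-1$, is determined by the training data, $y_S$ and $U_S$. Let $U$ be any standard normal affine function of $(f,y)$ that is independent of $y_S$. Given those three objects, $U\sim\N(rU_S,1-r^2)$, where $r$ is the correlation of $U$ and $U_S$. With $\omega=2r^2/(1+r^2)\in[0,1]$, the conditional expectation of $e^{U^2/4}$ is
\[
\sqrt{2-\omega}\;e^{\omega U_S^2/4}\le\bigl(e^{1/2}\bigr)^{1-\omega}\bigl(e^{U_S^2/4}\bigr)^\omega\le e^{U_S^2/4}+1.
\]
Taking $U=U_{S\cup\{x'\}}$ and summing over $(S,x')$ gives, by induction,
\[
\E\bigl[\exp(U_{S_t}^2/4);\ t\text{ fresh}\bigr]\le\sqrt2+t-1.
\]
Next take $U$ to be the standardized residual of $f(x)$ or $L_x$ given $y_S$, ignoring residuals that vanish. For $t\le M$, the corresponding expectation is at most $M+2$. By Markov's inequality, all these residuals are at most $4\zeta$ in absolute value in all $M$ runs, except with probability $2M^3(M+2)e^{-4\zeta^2}<\delta/12$. So Eq.~\ref{eq:bayes} holds with $4\zeta$ in place of $2\zeta$.
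\end{proof}

\begin{proof}[Proof of (iii)]
Replace Eq.~\ref{eq:bayes} by a union bound over the at most $e^H$ pairs of Theorem~\ref{thm:post}(ii). Except with probability $\delta/12$, all of them satisfy $|f(x)-m_S(x)|\le\sqrt{2(H+\zeta^2)}\,s_S(x)$.
\end{proof}

\section{Proof for Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}[Proof of (i)]
Take $\mu^*=0$, $k^*(\X)=I$ and $\sigma=1$. The query $x_1$ is independent of $f$, so $f(x_1)\sim\N(0,1)$. Meanwhile $\max f/\sqrt{2\log M}\to1$ in probability.
\end{proof}

\begin{proof}[Proof of (ii)]
We make GP-UCB take the more overestimated input from each of many pairs. It then underestimates their sum, which determines the value of the best input.

\runin{Construction.}
Let $\sigma=1/N$. The domain consists of a set $B$ of $\lfloor N^{0.9}\rfloor$ inputs, a set $P$ made of $p=\lfloor N^{0.4}\rfloor$ pairs, and two inputs $x^\sharp,x^\flat$. Let $g$ be centered Gaussian on $B\cup P$. It has variance $4$ on $B$, variance $1$ on $P$, covariance $0.8$ within each pair, and no other correlations. Set
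\[
g(x^\flat)=0.7\beta,\qquad g(x^\sharp)=0.8\beta+\frac1{20\sqrt p}\sum_{x\in P}g(x),
\]
so that $g(x^\sharp)$ has variance $0.009$. Obtain $f$ by adding an independent $\N(0,\sigma^2)$ variable to each value of $g$. Then $\rho_T\le\frac M2\log(1+5TN^2)=O(N^{0.9}\log N)$, as required.

All estimates below hold together with probability tending to $1$. Eq.~\ref{eq:bayes} and Lemma~\ref{lem:conf}(b), with $\delta=1/N$, show that three quantities equal $\mu^*(x)+o(\beta)$: the value $f(x)$, the mean $m_{S_t}(x)$ at an unqueried input in a fresh round, and $\alpha_t(x)$ at a queried input. It therefore suffices to show that $x^\sharp$ is never queried.

Since $M=o(N)$, Eq.~\ref{eq:lm} and a union bound give $\hat s_S(x)=(1+o(1))s_S(x)$ for all pairs $(S,x)$. Write $e_S=\hat m_S-m_S$ and $\kappa^2=h_B=(1+o(1))N^{-0.1}$. For $S\subset S'$, the vector $w_{S'}-w_S$ is orthogonal to $V_S$, so $\|w_{S'}-w_S\|^2=h_{S'}-h_S$.

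\runin{The first queries exhaust $B$.}
Fix $S\subset B$ with $|B\setminus S|=j\ge1$. Given $w_S$, the errors $e_S(x)$ for $x\in B\setminus S$ are independent centered Gaussians. Their variance is at most $1$ when $h_S\le1/5$, and $h_S\le h_B=o(1)$. The probability that $h_S\le1/5$ and all $j$ errors lie below $-2\sqrt{\log N}$ is at most $N^{-2j}$. There are at most $N^j$ such sets. So for every $S\subsetneq B$, some input of $B\setminus S$ has acquisition value at least $(2-o(1))\beta$.

Consider the sets $S$ visited by GP-UCB when it is confined to unqueried inputs of $B$. They depend only on the training and test data at $B$. Given those data, each $e_S(x)$ with $x\notin B$ is a centered Gaussian of variance at most $2h_B$. Along these sets, all inputs outside $B$ thus have acquisition value at most $(1+o(1))\beta$. Hence the actual run begins by querying each input of $B$ once.

\runin{The next queries take one input from each pair.}
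By Eq.~\ref{eq:Eh} and Markov's inequality, $h_{B\cup P}-h_B\le p\log N/N$. Take a union bound over the $e^{O(p)}$ choices of $S=B\cup A$, with $A\subset P$, and $x\notin S$. It gives
\begin{gather*}
|\langle w_S-w_B,\xi_{S,x}\rangle|=O\bigl(p\sqrt{\log N/N}\bigr)s_S(x)=o(\kappa)s_S(x),\\
\hat s_S(x)/s_S(x)=\sqrt{1-(|S|+1)/N}+O\bigl(\sqrt{p/N}\bigr),
\end{gather*}
and we note that $\beta\sqrt{p/N}=o(\kappa)$. If $A$ contains at most one input of each pair, Eq.~\ref{eq:inner} now yields
\begin{equation}\label{eq:bias}
e_S(x)=e_B(x)-\sum_{a\in A}\frac{\Sigma_{xa}}{\Sigma_{aa}}\,e_B(a)+o(\kappa)s_S(x).
\end{equation}
Given the data at $B$, the vector $e_B$ is centered Gaussian with covariance $\kappa^2\Sigma$ on $\X\setminus B$. So $e_B(x)=o(\sqrt{\Sigma_{xx}})$ for all $x\notin B$. The maximum of $e_B$ over a pair has mean at least $\kappa\sqrt{0.2/\pi}>\kappa/4$. Thus the average of the $p$ pair maxima is at least $\kappa/5$.

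By Eq.~\ref{eq:bias}, the acquisition values of the unqueried inputs are as follows.
\begin{itemize}
\item In a pair not touched by $A$, the value is $\beta_S+e_B(x)+o(\kappa)$, where $\beta_S=(1+o(1))\beta$ does not depend on $x$.
\item At the partner of an element of $A$, it is $(0.6+o(1))\beta$. At $x^\flat$, it is $(0.7+o(1))\beta$.
\item At $x^\sharp$, it is at most $(0.9+o(1))\beta-\theta\sum_{a\in A}e_B(a)$, where $\theta\asymp p^{-1/2}$.
\end{itemize}
Suppose every query since $B$ has come from an untouched pair. Up to $o(\kappa)$, each $e_B(a)$ with $a\in A$ is then at least the maximum over its own pair and over every pair still untouched. So the average of $e_B$ over $A$ is at least the average of all pair maxima, less $o(\kappa)$. Hence $\sum_{a\in A}e_B(a)\ge|A|\kappa/6\ge0$, and the next query again comes from an untouched pair if one remains.

When $|A|=p$, we have $\theta\sum_{a\in A}e_B(a)\gtrsim\kappa\sqrt p\asymp N^{0.15}$, which is much larger than $\beta$. The acquisition value of $x^\sharp$ is now negative, and the next query is $x^\flat$.

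\runin{All remaining queries go to $x^\flat$.}
Keep $S=B\cup A$ with $|A|=p$. Suppose that only $x^\flat$ has been queried since, with average observation $\bar y$. The predictive variances have not increased. By Assumption~\ref{asp:split}, the model's variance of $\bar y$ given $y_S$ is at least $\hat s_S^2(x^\flat)/2$. So the predictive mean at an unqueried $x$ has moved by at most
\[
2\hat s_S(x)\,|\bar y-\hat m_S(x^\flat)|/\hat s_S(x^\flat).
\]
By Eqs.~\ref{eq:bayes}, \ref{eq:noise} and~\ref{eq:bias}, this is $O(\zeta)=o(\beta)$. Thus $x^\flat$ keeps the largest acquisition value, and $R_T\ge(0.1-o(1))\beta$.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $\mu^*=(1,0)$, $k^*(\X)=I$, $\sigma^2=1/T$ and $\hat\sigma^2=(1-1/N)\lambda_{\min}(\hat\Sigma)$. As $N\to\infty$, we have $\hat\mu\to\mu^*$, $\hat k\to0$ and $\hat\sigma^2\to1+\sigma^2$. With probability tending to $1$, all $T$ queries therefore go to the first input. Hence $\Pr[R_T\ge1]\to\Pr[\N(-1,2)\ge1]>1/20$.
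\end{proof}

\end{document}
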